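# The Critical Feedback Gain of the Penalized Finite Element Scheme for the Chafee–Infante Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the gain $r$ may be in the piecewise linear finite element approximation of the Chafee–Infante equation under penalized boundary feedback. The existing analysis requires $r^2\le 3\epsilon/2$, where $\epsilon$ is the penalty parameter. We consider sufficiently fine uniform meshes and reaction-to-diffusion ratios $0\le\alpha/\nu\le20$. Uniformly in $\epsilon>0$, the true limit is asymptotically
$$R=\frac{\sqrt{10}\,(h+5\epsilon)}{h^2\log(1/h)}.$$
Below $(1-o(1))R$, for time steps $k$ with $\nu k/h^2\to\infty$, all backward Euler solutions obey a mesh-independent ultimate bound. They also decay exponentially if the uncontrolled Robin problem is linearly exponentially stable. Above $(1+o(1))R$, both the semi-discrete and the backward Euler scheme have spurious steady states of size at least of order $1/h$, and one of these is exponentially stable when $r\le2R$.

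## 1 Introduction.

We study the Chafee–Infante equation with penalized boundary feedback,
$$
\begin{aligned}
&y_t=\nu y_{xx}+\alpha y-\delta y^3, \qquad (x,t)\in(0,1)\times(0,\infty),\\
&y(t,0)=0,\qquad \epsilon y_x(t,1)+y(t,1)=u(t),\qquad u(t)=-r\int_0^1xy(t,x)\,dx .
\end{aligned}\tag{1.1}
$$
Here $\nu,\delta,\epsilon>0$ and $\alpha,r\ge0$.

The feedback is due to Karafyllis and Krstic [6]. For $\epsilon=0$ they obtained global stabilization with $r\approx2.82$ and $\alpha/\nu$ up to about $1.34\pi^2$. A recent treatment of rapid boundary stabilization for this equation is [12]. Kundu and Singh [9] introduced the penalty, in the manner of Babuška [1]. They proved exponential decay of the semi-discrete finite element solution [9, Lemma 5.1] under conditions that include
$$r^2\le 3\epsilon/2,\qquad \alpha\le2\nu, \tag{1.2}$$
and they computed with the backward Euler method. Condition (1.2) switches the feedback off as $\epsilon\to0$. This raises the question of whether the gain needs to be restricted at all.

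Discretization is known to alter global dynamics. Elliott and Stuart [4] established mesh-independent absorbing sets for dissipative parabolic equations without feedback, and showed that insufficient resolution can create spurious steady states. Sufficient conditions for discrete maximum principles in nonlinear problems appear in [3, 5]. The standard semi-discrete method has no maximum principle [11]. We know of no earlier result that identifies a critical gain for a discretization of (1.1).

The obstruction found here comes from exact integration of the cubic term. Once the boundary value exceeds about $\sqrt{20\nu/\delta}/h$, the adjacent nodal value takes the opposite sign. It starts a tail resembling $-\sqrt{2\nu/\delta}/(1-x)$, whose integral is of order $\log(1/h)$ and outweighs the last element. The controller then measures the wrong sign and sustains the large boundary value.

Let $h$ be the size of a uniform mesh and $k$ the time step, and put
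$$\ell=\log(1/h),\qquad R=\frac{\sqrt{10}\,(h+5\epsilon)}{h^2\ell}.$$
For $0\le\alpha\le20\nu$, all $\epsilon>0$ and $h$ below an absolute constant, our contributions are the following.

- If $r\le(1-C_*/\ell-C_*h/\sqrt{\nu k})R$, with an absolute constant $C_*$, every backward Euler solution is ultimately bounded by an absolute multiple of $\sqrt{\nu/\delta}$. If also $\alpha/\nu$ is below the first Robin eigenvalue, as it is under (1.2), every solution decays exponentially (Theorem 4.1).
- If $r\ge(1+2\ell^{-1}\log\ell)R$, both schemes have a steady state with boundary value above $\sqrt{20\nu/\delta}/h$. If also $r\le2R$, one such state is exponentially stable (Theorem 5.1). Hence the decay estimate of [9] cannot be extended to these gains.
- The two bounds match, including the constant, when $h\to0$ and $\nu k/h^2\to\infty$ (Theorem 6.1).

The proofs use discrete versions of three classical ideas: the Keller–Osserman barrier [8, 10], Kato's inequality [7], and comparison of mass concentrations [2].

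We use the following notation.

- $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2(0,1)$.
- $B_0=\sqrt{20}$ and $E=\epsilon/h$, so that
$$\sqrt2\,\ell\,hR=B_0(1+5E). \tag{1.3}$$
- $C$ is a positive absolute constant that may change from line to line. The mesh size is always below a sufficiently small absolute constant.

Section 2 concerns the steady states of (1.1), and Section 3 introduces the schemes and barriers. Sections 4 and 5 treat gains below and above $R$. Section 6 combines the results.

## 2 Penalized Control Problem.

Measuring $y$ in units of $\sqrt{\nu/\delta}$ and time in units of $1/\nu$ leaves $r$ and $\epsilon$ unchanged and replaces $k$ by $\nu k$. Except in the theorems and in Section 6, we therefore take $\nu=\delta=1$ and write $a$ for $\alpha/\nu$. We assume throughout:

**(A1).** $0\le a\le20$.

Let $\mu\in(\pi^2/4,\pi^2)$ be the first eigenvalue of $-d^2/dx^2$ with $v(0)=0$ and $\epsilon v'(1)+v(1)=0$. The next lemma shows that the states of Section 5 are numerical artifacts.

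**Lemma 2.1.** *For every $r\ge0$, each steady state of (1.1) satisfies $\|y\|_\infty\le\sqrt a$. If $a<\mu$, the only steady state is zero.*

*Proof.* For a nonzero steady state we may assume $y'(0)>0$. We have
$$y'^2=y'(0)^2-\tfrac12a^2+\tfrac12(y^2-a)^2 .$$
If $y'(0)^2\le a^2/2$, then $y$ cannot reach $\pm\sqrt a$. Otherwise $y'>0$ everywhere, which contradicts the boundary condition.

Now let $a<\mu$ and $\psi=\sin(\sqrt\mu\,x)$. The function $y'\psi-y\psi'$ vanishes at $0$ and has derivative $(y^2-a+\mu)y\psi$. It is therefore positive as long as $y$ stays positive. Hence $y>0$ on $(0,1]$ and $\epsilon y'(1)+y(1)>0$, again a contradiction. ∎

## 3 Finite Element Approximation.

Let $h=1/N$ and $x_j=jh$, and let $S_h$ be the span of the hat functions $\phi_1,\dots,\phi_N$. We identify a continuous piecewise linear function $V$ with its nodal values $V_j$, and write $i\sim j$ for neighbouring nodes in $\{0,\dots,N\}$. Put
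$$F_j(V)=(V_x,\phi_j')+(V^3-aV,\phi_j),\qquad u(V)=-r(x,V).$$
The two schemes of [9] can be written as
$$G_j=0\quad(1\le j<N),\qquad Y_N+\epsilon G_N=u(Y). \tag{3.1}$$
For the semi-discrete scheme, $G_j=(Y_t,\phi_j)+F_j(Y)$. For the backward Euler scheme,
$$G_j=k^{-1}(Y-\tilde Y,\phi_j)+F_j(Y),\qquad Y=Y^n,\quad \tilde Y=Y^{n-1}.$$
The schemes have the same steady states. From now on $G_j$ refers to backward Euler. We call a pair $(\tilde Y,Y)$ satisfying (3.1) a *step*, and set
$$\kappa=h^2/k,\qquad \beta=1-\kappa/6+ah^2/6 .$$

Testing a step with $Y$ and using Young's inequality gives
$$k^{-1}(Y-\tilde Y,Y)+\|Y\|^4\le\big(a+r^2/(12\epsilon)\big)\|Y\|^2 .$$
Hence steps exist, by Brouwer's theorem, and every solution sequence is bounded. We do not assume that steps are unique. Our results apply to every solution sequence.

Direct integration gives
$$F_j(V)=\sum_{i\sim j}\Big\{\frac{V_j-V_i}{h}+h\,p(V_j,V_i)-\frac{ah}{6}(2V_j+V_i)\Big\},$$
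where $p(b,c)=(4b^3+3b^2c+2bc^2+c^3)/20$. This polynomial satisfies
$$0\le\partial_cp\le\tfrac12\max\{b^2,c^2\},\qquad p(b,-b)=\frac{b^3}{10},\qquad p(b,c)\ge\frac{b^3}{8}+\frac{c^3}{20}\quad(b\ge0). \tag{3.2}$$
We shall use two further facts.

**(M)** $F_j(V)$ is nonincreasing in each $V_i$, $i\sim j$, while the values involved have modulus at most $1/h$.

**(S)** $F_j(\theta V)>\theta F_j(V)$ if $\theta>1$, $V\ge0$ and $V_j>0$.

**Lemma 3.1.** *Let $\kappa\le3$. Suppose $Y_j=W_j$ and $|Y_i|,|\tilde Y_i|\le W_i$ for $i=j$ and $i\sim j$. Then*
$$G_j\ge(W_x,\phi_j')-a(W,\phi_j)+h\sum_{i\sim j}p(W_j,-W_i). \tag{3.3}$$
*If also $hW_i\le1$ at these nodes, then $G_j\ge F_j(W)$.*

*Proof.* Replacing $\tilde Y$ by $W$ does not increase $G_j$. The linear part of $G_j$ has slope $-\beta/h\le-1/(2h)$ in $Y_i$, for $i\sim j$. Together with $\partial_cp\ge0$, this gives (3.3). If $hW_i\le1$, the cubic part has slope at most $1/(2h)$ by (3.2), which gives the second claim. ∎

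**Lemma 3.2.** *Let $1\le j<N$, $\zeta\in\mathbb R$ and $s=\zeta-x_j>h$.*

(i) *If $W_i=\sqrt2/(\zeta-x_i)+\sqrt a$, then $F_j(W)\ge0$.*

(ii) *Let $0<\tau\le1/25$, $\vartheta=\sqrt2(1-2\tau)$ and $W_i=\vartheta/(\zeta-x_i)-2$. If $s\ge h/\tau$ and $W_j\ge0$, then $F_j(W)\le0$.*

*Proof.* (i) Put $w=\sqrt2/s$ and $m=s/h$. Then
$$(W_x,\phi_j')=-\frac{2w}{h(m^2-1)},\qquad \frac{(W,\phi_j)}h=\bar w+\sqrt a,\qquad \bar w=w\Big(1+\frac1{3(m^2-1)}\Big).$$
By Jensen's inequality,
$$(W^3-aW,\phi_j)\ge h\bar w^3\ge hw^3\frac{m^2}{m^2-1}=\frac{2w}{h(m^2-1)} .$$

(ii) Here $(W_x,\phi_j')\le-2\vartheta h/s^3$ and $(W^3,\phi_j)\le h\vartheta^3s^{-3}(1-\tau)^{-3}$. Convexity gives $(W,\phi_j)\ge hW_j\ge0$. Finally, $\vartheta^2\le2(1-\tau)^3$. ∎

We next define a family of discrete boundary layers. For $J\in\{N-1,N\}$ and $c\in[B_0h,4]$, set
$$d=100h/c,\qquad \vartheta=\sqrt2(1-c/50),\qquad s_j=x_{J-1}+d-x_j .$$
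A *profile of height $c$* on $[0,x_J]$ is a piecewise linear function $U$ with $U_0=0$ and $U_J=c/h$ such that, for $1\le j<J$, we have $F_j(U)=0$ and
$$\max\Big\{0,\frac{\vartheta}{s_j}-2\Big\}\le U_j\le\min\Big\{\frac ch,\ \frac{\sqrt2}{x_J+h/2-x_j}+\sqrt a\Big\}. \tag{3.4}$$

All $U_j$ with $j\ge1$ are positive. Indeed, since $c^2<20$, the conditions $U_j=0$ and $F_j(U)=0$ would force $U_{j+1}=0$. Also, since $s_0\ge1$ and a convex function lies below its interpolant, (3.4) gives
$$\vartheta\log\frac{c}{100h}-3\le\int_0^{x_J}xU\,dx\le\int_0^{x_J}U\,dx\le\sqrt2\,\ell+C. \tag{3.5}$$

**Lemma 3.3.** *Let $\Phi$ be a continuous real function on the profiles with heights in $[c_-,c_+]\subset[B_0h,4]$. Then there is such a profile with $\Phi=0$, or one of height $c_-$ with $\Phi>0$, or one of height $c_+$ with $\Phi<0$.*

The proof is given in the Appendix.

## 4 Stabilization.

In this section we assume:

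**(A2).** $0\le r\le\big(1-C_*/\ell-C_*\sqrt\kappa\big)R$.

The absolute constant $C_*\ge2$ is fixed in Lemma 4.2. In particular, $r\le R$ and $\sqrt\kappa\le1/2$.

Call a nonempty compact set $\Omega\subset S_h$ *admissible* if $\Omega=-\Omega$ and every $Y\in\Omega$ belongs to a step $(\tilde Y,Y)$ with $\tilde Y\in\Omega$. The limit points of any solution sequence, together with their negatives, form an admissible set. We write $B=h\max_{Y\in\Omega}\|Y\|_\infty$.

### 4.1 A priori bounds.

**Lemma 4.1.** *Let $\Omega$ be admissible and $Y\in\Omega$.*

(i) *If $hY_j=B\ge15h$, then $j=N$ and $hu(Y)\ge B+EB^3/20$.*

(ii) *$h|Y_j|\le C/(N-j+10)$ for all $j$. In particular, $B\le C$ and $\|Y\|^2\le C/h$.*

(iii) *$\|Y\|_{L^1}\le\sqrt2\,\ell+C$.*

*Proof.* (i) Apply (3.3) with $W\equiv B/h$. Since $B^2\ge10ah^2$, we get $G_j\ge B^3/(20h^2)>0$. The claim follows from (3.1).

(ii) Put $m_j=N-j+10$ and $hW_j=55/m_j+100B/m_j^2$. Suppose that the maximum $\theta$ of $|Y_j|/W_j$ over $\Omega$ and $j$ exceeds $1$. By symmetry, $Y_j=\theta W_j$ for some $Y$ and $j$, and $j<N$ because $hW_N>B$.

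For $i\sim j$ we have $W_i\le1.21W_j$, so $p(W_j,-W_i)\ge W_j^3/30$ by (3.2). Moreover,
$$(W_x,\phi_j')\ge-\frac{7W_j}{hm_j^2},\qquad a(W,\phi_j)\le40hW_j\le\frac{160W_j}{hm_j^2}.$$
Applying (3.3) to $\theta W$ gives
$$0=G_j\ge\frac{\theta W_j}{hm_j^2}\Big(\frac{55^2}{15}-167\Big)>0,$$
a contradiction. Thus $|Y_j|\le W_j$ on $\Omega$, and so $\|Y\|_{L^1}\le C(\ell+B)$.

If $B\ge1$, part (i), (1.3) and $r\le R$ now give
$$(1+5E)B/100\le C(1+5E)(1+B/\ell).$$
Hence $B\le C$, and (ii) follows.

(iii) By (ii), there is an index $J\ge N-C$ such that $h|Y_j|\le1/2$ on $\Omega$ for $j\le J$. Put $W_j=\sqrt2/(x_J+2h-x_j)+\sqrt a$. Suppose that the maximum $\theta$ of $|Y_j|/W_j$ over $\Omega$ and $j\le J$ exceeds $1$.

Then $Y_j=\theta W_j$ for some $Y$ and some $j<J$, and $h\theta W_i\le3/4$ for $i\sim j$. Lemma 3.1, (S) and Lemma 3.2(i) give $0=G_j\ge F_j(\theta W)>0$, which is impossible. So $|Y_j|\le W_j$ for $j\le J$. Summing these bounds, and using (ii) at the remaining nodes, proves (iii). ∎

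**Lemma 4.2.** *If $C_*$ is sufficiently large, every admissible set satisfies $B^2<20(1-\kappa/6)$.*

*Proof.* Put $\eta=\sqrt\kappa+h\le1$. Since $(B_0-\eta)^2<20(1-\kappa/6)$, it suffices to exclude $D:=B-B_0>-\eta$. Suppose this holds. By Lemma 4.1(i), some $Y\in\Omega$ has $hY_N=B$. Write $c=hY_{N-1}$, $f=h^2G_N$ and $f_0=5B_0$.

Because $B_0^2=20$, the function $Z=(B_0/h)\phi_N$ satisfies
$$(Z_x,\chi_x)+(Z^3,\chi)=f_0h^{-2}\chi(1)\qquad\text{for all }\chi\in S_h .$$
Subtract this from the equation for $Y$ and take $\chi=Y-Z$. The cubic term is monotone, and $\|\chi_x\|^2\ge(D-c)^2/h^3$. With Lemma 4.1(ii), we obtain
$$(D-c)^2\le(f-f_0)D+C\eta^2 .$$

Suppose that $g=f_0-f>0$. Then $c\ge-C\eta-\sqrt{g\eta}$. On the other hand,
$$f=B+\frac{B^3}5+c\Big\{\frac{3B^2+2Bc+c^2}{20}-1\Big\}+O(\eta^2).$$
The brace lies in $[0,C]$, because $10\le B^2\le C$ and $|c|\le B$. Hence $g\le C\eta+C\sqrt{g\eta}$, so $g\le C\eta$.

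In all cases, therefore,
$$hu(Y)=B+Ef\ge(B_0-C\eta)(1+5E).$$
But Lemma 4.1(iii) and (1.3) give $hu(Y)\le(r/R)B_0(1+5E)(1+C/\ell)$. It follows that $r/R\ge1-C/\ell-C\sqrt\kappa$, which contradicts (A2) for large $C_*$. ∎

### 4.2 Decay and uniform boundedness.

Define $Y^\pm=\sum_j\max\{\pm Y_j,0\}\phi_j$ and
$$\mathcal L(v,\chi)=(k^{-1}-a)(v,\chi)+(v_x,\chi_x)+\epsilon^{-1}v(1)\chi(1).$$
Note that $\mathcal L(\phi_i,\phi_j)=-\beta/h$ for $i\sim j$.

**Lemma 4.3.** *Let $(\tilde Y,Y)$ be a step with*
$$h^2\|Y\|_\infty^2\le20(1-\kappa/6). \tag{4.1}$$
*Then, for $j<N$, and also for $j=N$ if $u(Y)\le0$,*
$$\mathcal L(Y^+,\phi_j)+\tfrac h8(Y_j^+)^3\le k^{-1}(\tilde Y^+,\phi_j). \tag{4.2}$$

*Proof.* If $Y_j\le0$, the left side is nonpositive. If $Y_j>0$, then (3.1) and (3.2) give
$$k^{-1}(\tilde Y^+,\phi_j)\ge\mathcal L(Y,\phi_j)+(Y^3,\phi_j)\ge\mathcal L(Y^+,\phi_j)+\frac h8Y_j^3+\sum_{i\sim j}\frac{Y_i^-}{h}\Big(\beta-\frac{h^2Y_i^2}{20}\Big).$$
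The last sum is nonnegative by (4.1). ∎

Let $\varphi\in S_h$ minimize $(\|v_x\|^2+\epsilon^{-1}v(1)^2)/\|v\|^2$, with minimum $\mu_h\ge\mu$. Taking moduli of the nodal values does not increase this quotient, and a zero nodal value of a nonnegative minimizer propagates to its neighbours. We may therefore take $\varphi_j>0$ for all $j\ge1$. Put
$$T_j(v)=\sum_{i\le j}v_i(x,\phi_i),\qquad \Theta(Y)=\max_{1\le j\le N}\frac{\max\{T_j(Y^+),T_j(Y^-)\}}{T_j(\varphi)} .$$
On $S_h$, the functional $\Theta$ is bounded above and below by positive multiples of the norm.

**Lemma 4.4.** *If $a<\mu$, every step satisfying (4.1) obeys $\Theta(Y)\le\Theta(\tilde Y)/(1+k(\mu-a))$.*

*Proof.* Put $\chi_j=\sum_{i\le j}x_i\phi_i$, so that $\chi_N=x$. For $v\in S_h$, direct summation gives
$$
\mathcal L(v,\chi_j)=(k^{-1}-a)T_j(v)+\begin{cases}\beta(x_{j+1}v_j-x_jv_{j+1})/h,&j<N,\\(1+\epsilon^{-1})v_N,&j=N.\end{cases}\tag{4.3}
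$$

The ratios $(\chi_j,\phi_i)/(x,\phi_i)$ are nonincreasing in $i$. For $j=N$ they all equal $1$. For $j<N$ they equal $1$ when $i<j$, lie in $[2/3,1]$ when $i=j$, lie in $[0,1/3]$ when $i=j+1$, and vanish afterwards. By Abel summation, $(v,\chi_j)$ is thus a nonnegative combination of the $T_i(v)$. Consequently,
$$(\tilde Y^+,\chi_j)\le\Theta(\tilde Y)(\varphi,\chi_j). \tag{4.4}$$

After a change of sign, $\Theta(Y)$ is attained by $Y^+$ at some index $j$. Put $v=Y^+-\Theta(Y)\varphi$. Then $T_i(v)\le0=T_j(v)$ for all $i$. So $v_j\ge0$, and $v_{j+1}\le0$ if $j<N$. By (4.3), $\mathcal L(v,\chi_j)\ge0$.

If $j=N$, then $(x,Y^+)\ge(x,Y^-)$, so $u(Y)\le0$. In every case, (4.2) therefore holds at all nodes $i\le j$. Summing it with weights $x_i$ and using (4.4), we find
$$\Theta(Y)(k^{-1}-a+\mu_h)(\varphi,\chi_j)\le\mathcal L(Y^+,\chi_j)\le k^{-1}\Theta(\tilde Y)(\varphi,\chi_j).$$
This proves the lemma. ∎

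The next lemma does not require $a<\mu$.

**Lemma 4.5.** *On every admissible set, $\|Y\|_\infty\le C$.*

*Proof.* Let $P=\max_\Omega(x,Y^+)$. At a maximizer we have $u(Y)\le0$, by the symmetry of $\Omega$. Lemma 4.2 allows us to sum (4.2) with weights $x_j$. Together with Hölder's inequality, this yields
$$P^3\le h\sum_jx_j(Y_j^+)^3\le8aP .$$
Hence $\bar u:=\max_\Omega u(Y)$ satisfies $h\bar u\le C(1+5E)/\ell$. By Lemma 4.1(i), $B\le1/3$.

Consider profiles on $[0,1]$ with heights $c\in[c_-,1/3]$, where $c_-=100e^8h$, and put
$$\Phi(U)=U_N+\epsilon F_N(U)-\bar u .$$
These profiles satisfy $h^2F_N(U)\ge c^3/10$, so $\Phi>0$ at height $1/3$. Lemma 3.3 provides a profile $U$ with either $\Phi(U)=0$, or $\Phi(U)>0$ and height $c_-$.

We claim that $|Y|\le U$ on $\Omega$. Since $hU\le1/3$, we have $h^2p(U_j,U_i)\le U_j/27+U_i/54$. The equation $F_j(U)=0$ then gives $U_i\le3U_j$ for $i\sim j$ and $1\le j<N$. The same bound holds for $j=N$, by (3.4).

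If the maximum $\theta$ of $|Y_j|/U_j$ exceeded $1$, Lemma 3.1 and (S) would give $G_j>\theta F_j(U)$ at a node where $Y_j=\theta U_j$. For $j<N$ this contradicts $G_j=0$. For $j=N$ it gives $u(Y)>\theta(U_N+\epsilon F_N(U))\ge\bar u$, also a contradiction. This proves the claim.

If $U$ has height $c_-$, the lemma follows. It remains to exclude $\Phi(U)=0$. In that case $\bar u>0$. Choose $Y\in\Omega$ with $u(Y)=\bar u$, so that $(x,Y)<0$ and $(x,Y)\le(x,\tilde Y)$. Since $Y_N\le U_N$,
$$\sum_jx_jG_j=\frac{\bar u-Y_N}\epsilon\ge F_N(U)=\sum_jx_jF_j(U).$$
Expanding both sums gives $(U^3-Y^3,x)\le a(U-Y,x)$.

Now $U^3-Y^3\ge(U-Y)^3/4$, so Hölder's inequality yields $(U-Y,x)^2\le a$. Hence $(x,U)\le\sqrt{20}$. But (3.5) gives $(x,U)\ge5$, a contradiction. ∎

We can now state the result in the original variables.

**Theorem 4.1.** *There are absolute constants $C_*,C,h_0>0$ with the following property. Let $h\le h_0$, $\epsilon>0$, $0\le\alpha\le20\nu$ and*
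$$0\le r\le\Big(1-\frac{C_*}{\ell}-\frac{C_*h}{\sqrt{\nu k}}\Big)R .$$
*Then every backward Euler solution satisfies*
$$\limsup_{n\to\infty}\|Y^n\|_\infty\le C\sqrt{\nu/\delta}.$$
*If also $\alpha<\nu\mu$, then zero is globally asymptotically stable, and*
$$\|Y^n\|\le M\big(1+k(\nu\mu-\alpha)\big)^{-n},$$
*where $M$ depends on the solution and the parameters.*

*Proof.* Apply Lemma 4.5 to the limit points of $(\pm Y^n)$ to get the first assertion. By Lemma 4.2, (4.1) holds for all large $n$, so Lemma 4.4 gives the decay.

For Lyapunov stability, note that $\{Y:(0,Y)\text{ is a step}\}$ is admissible. Lemma 4.2 and compactness show that every step from a sufficiently small $\tilde Y$ satisfies (4.1). By Lemma 4.4, small sublevel sets of $\Theta$ are invariant. ∎

## 5 Spurious Steady States.

In this section profiles are defined on $[0,x_{N-1}]$, and (A2) is not assumed.

**Lemma 5.1.** *Let $U$ be a profile of height $c$. There is a unique $B>B_0$ for which*
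$$Y_j=-U_j\quad(j<N),\qquad Y_N=B/h$$
*satisfies $F_j(Y)=0$ for $1\le j<N$. It depends continuously on $U$. With $f=h^2F_N(Y)$,*
$$B\le B_0+Cc,\qquad B^3/10\le f\le5B_0+Cc. \tag{5.1}$$
*If $c=4$, then $B>10$.*

*Proof.* Only the equation at node $N-1$ needs attention. Put $b=hU_{N-2}\in[0,c]$. The equation reads
$$H(B):=B^2-2cB+3c^2-20-\tfrac{10}3ah^2-\Gamma/B=0,$$
where
$$\Gamma=4c^3+20(2c-b)+20p(c,b)-\tfrac{10}3ah^2(4c+b).$$
We have $8c^3\le\Gamma\le Cc$. Thus $H$ is strictly increasing on $[B_0,\infty)$, tends to infinity, and satisfies
$$H(B_0)\le-\frac c{B_0}(40-3B_0c+8c^2)<0 .$$
This gives existence, uniqueness and continuity.

Since $ah^2\le c^2$, the equation also gives $B^2-20\le2cB+Cc$, so $B\le B_0+Cc$. If $c=4$, then $H(10)\le48-51.2<0$. Finally,
$$f=B+c+p(B,-c)-\tfrac16ah^2(2B-c),$$
and $B^3/10\le p(B,-c)\le B^3/5$ by (3.2). ∎

**Lemma 5.2.** *There is an absolute constant $K\ge1$ with the following property. Let $Y$ be as in Lemma 5.1, with $c\ge K/\ell$, and let $r\le2R$. Then every eigenvalue of the linearization of the semi-discrete scheme at $Y$ has negative real part.*

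*Proof.* The constants $C$ below do not depend on $K$. Suppose that $\operatorname{Re}\lambda\ge0$ and that a complex-valued $z\ne0$ satisfies
$$\lambda(z,\chi)+(z_x,\chi_x)+((3Y^2-a)z,\chi)+\epsilon^{-1}z(1)\chi(1)=-\epsilon^{-1}r(x,z)\chi(1) \tag{5.2}$$
for all $\chi\in S_h$. Here $(\cdot,\cdot)$ is extended bilinearly. Put $A_{ij}=(\phi_i',\phi_j')+((3Y^2-a)\phi_i,\phi_j)$.

*Step 1: the moduli form a subsolution.* By (3.4), $hU_j\le1/2$ for $j\le N-4$. For $1\le j\le N-5$ and $i\sim j$, it follows that $0<hA_{jj}\le5/2$ and $-hA_{ij}\ge7/8$. In particular, $A_{jj}\le4|A_{ij}|$, so
$$\Big|1-\frac{\lambda h}{6|A_{ij}|}\Big|\le\Big|1+\frac{\lambda h}{6|A_{ij}|}\Big|\le\Big|1+\frac{2\lambda h}{3A_{jj}}\Big| .$$
Equation (5.2) with $\chi=\phi_j$ therefore gives $\sum_iA_{ij}|z_i|\le0$.

*Step 2: a barrier.* Fix a smooth function $\omega\ge0$ with $\omega(s)=s^{-3/2}$ for $s\le1/4$ and $\omega(s)=0$ for $s\ge1/3$. Put $V_j=\omega(s_j)+\Lambda U_j$ for $j\le N-4$. We show that, for a large absolute constant $\Lambda$,
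$$\sum_iA_{ij}V_i>0\qquad(1\le j\le N-5).$$
First, $\sum_iA_{ij}U_i=2(U^3,\phi_j)>0$. Recall also that $h\le s_j/25$ and $\vartheta\ge1.3$. There are three cases.

- Let $s_j\le s_*$, where $s_*$ is a small absolute constant. Then (3.4) gives $3U^2-a\ge4.5s_j^{-2}$ on the support of $\phi_j$. By convexity of $\omega$,
$$\sum_iA_{ij}\omega(s_i)\ge hs_j^{-7/2}\big(4.5-\tfrac{15}4(0.96)^{-7/2}\big)>0 .$$
- Let $s_*<s_j\le2/5$. Then the same sum is at least $-Ch$, while $U\ge1$ on the support of $\phi_j$. A large $\Lambda$ suffices.
- Let $s_j>2/5$. Then the sum vanishes.

By Step 1 and the signs of the $A_{ij}$, the maximum of $|z_j|/V_j$ over $1\le j\le N-4$ is attained at $N-4$. Since $25h\le d\le100h\ell$, we have
$$V_{N-4}\ge(2d)^{-3/2},\qquad \max_jV_j\le Cd^{-3/2},\qquad h\sum_jV_j\le Cd^{-1/2}+C\ell\le Cd^{-1/2}.$$
Put $z^0=z-z_N\phi_N$ and $Z=\max_{N-4\le j<N}|z_j|$. We conclude that
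$$\|z^0\|_\infty\le CZ,\qquad \|z^0\|_{L^1}\le CdZ. \tag{5.3}$$

*Step 3: the last nodes.* Taking $\chi=\overline{z^0}$ in (5.2) gives
$$\lambda\|z^0\|^2+Q=-z_N\overline{z_{N-1}}\,\big(\lambda h/6+A_{N-1,N}\big),$$
where $Q=\|z^0_x\|^2+3\|Yz^0\|^2-a\|z^0\|^2$. We have $\|z^0\|^2\ge hZ^2/3$ and $|A_{N-1,N}|\le C/h$. By (5.3), $Q\ge Z^2/(4h)-CZ^2\ge Z^2/(5h)$.

Since $\operatorname{Re}\lambda\ge0$, the left side has modulus at least $(|\lambda|\|z^0\|^2+Q)/2$. Hence $Z\le C|z_N|$. In particular, $z_N\ne0$, $\|z\|\le C|z_N|$ and $|(x,z)|\le Cd|z_N|$.

*Step 4: the feedback is too weak to destabilize $Y$.* On $[1-h/4,1]$ we have $hY\ge1$. The trace inequality on this interval gives $\|z_x\|^2+3\|Yz\|^2\ge|z_N|^2/(Ch)$. Take $\chi=\bar z$ in (5.2), take real parts and multiply by $\epsilon$. After absorbing the term $\epsilon a\|z\|^2\le ChE|z_N|^2$, we obtain
$$1+E\le Crd\le C(1+E)/K .$$
This is impossible for large $K$. ∎

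**Theorem 5.1.** *There is an absolute constant $h_0>0$ with the following property. Let $h\le h_0$, $\epsilon>0$, $0\le\alpha\le20\nu$ and*
$$r\ge\big(1+2\ell^{-1}\log\ell\big)R .$$
*Then both schemes have a steady state $Y$ with*
$$Y(1)>\frac{\sqrt{20\nu/\delta}}{h},\qquad Y(x_j)<0\quad(1\le j<N).$$
*If also $r\le2R$, then $Y$ can be chosen locally exponentially stable for the semi-discrete scheme and, for every $k>0$, for the locally unique backward Euler map near $Y$.*

*Proof.* For a profile $U$, let $Y$ be given by Lemma 5.1 and put
$$\Phi(U)=B+Ef+rh(x,Y).$$
By (3.1), $Y$ is a steady state exactly when $\Phi(U)=0$. Moreover,
$$(x,Y)=-\int_0^{1-h}xU\,dx+B\Big(\frac12-\frac h6\Big)-c\Big(\frac12-\frac h3\Big).$$
We determine the sign of $\Phi$ at three heights, with $K$ fixed by Lemma 5.2.

At $c=B_0h$ we have $U\le B_0$, so $(x,Y)\ge B_0(h/3-h^2/2)>0$. Thus $\Phi>0$.

At $c=K/\ell$, (3.5) gives $-(x,Y)\ge\sqrt2(\ell-\log\ell)-C$. By (5.1) and (1.3),
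$$\frac{\Phi}{B_0(1+5E)}\le1+\frac C\ell-\frac rR\Big(1-\frac{\log\ell+C}{\ell}\Big)<0 .$$
Lemma 3.3, applied to $-\Phi$ on $[B_0h,K/\ell]$, now gives a steady state.

Finally, suppose $r\le2R$. At $c=4$ we have $B>10$ and $f>100$, so (3.5) gives
$$\Phi\ge(1+5E)\big(10-2B_0(1+C/\ell)\big)>0 .$$
Lemma 3.3, applied to $\Phi$ on $[K/\ell,4]$, gives a steady state to which Lemma 5.2 applies. It is exponentially stable by linearization. For backward Euler, the implicit function theorem defines the step map near $Y$, and its multipliers $(1-k\lambda)^{-1}$ lie inside the unit disc. ∎

## 6 The Critical Gain.

Let $r_c$ be the infimum of the gains $r\ge0$ for which some backward Euler solution does not tend to zero. Let $r_s$ be the infimum of the gains for which the schemes have a nonzero steady state.

**Theorem 6.1.** *Let $h\le h_0$, $\epsilon>0$ and $0\le\alpha<\nu\mu$. Then*
$$1-\frac{C_*}\ell-\frac{C_*h}{\sqrt{\nu k}}\le\frac{r_c}R\le\frac{r_s}R\le1+\frac{2\log\ell}\ell,\qquad \frac{r_s}R\ge1-\frac{C_*}\ell .$$
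*In particular, as $h\to0$ and $\nu k/h^2\to\infty$,*
$$r_c\sim r_s\sim\frac{\sqrt{10}\,(h+5\epsilon)}{h^2\log(1/h)},$$
*uniformly in $\epsilon$, $\alpha$, $\nu$ and $\delta$.*

*Proof.* The first chain follows from Theorems 4.1 and 5.1. Since $r_s$ does not depend on $k$, letting $k\to\infty$ gives the remaining bound. ∎

For $\nu\mu\le\alpha\le20\nu$, the same two theorems identify $R$ as the asymptotic threshold for a mesh-independent ultimate bound.

**Example 6.1.** Take $\epsilon=h^l$ with $l>0$, as in [9], and let $\alpha\le2\nu$ and $\nu k/h^2\to\infty$. Condition (1.2) allows only $r\le\sqrt{3/2}\,h^{l/2}$, which tends to zero. The critical gain tends to infinity:
$$r_c\sim\frac{\sqrt{10}}{h\log(1/h)}\times\begin{cases}1,&l>1,\\6,&l=1,\\5h^{l-1},&l<1.\end{cases}$$

**Remark 6.1.** Lumping the cubic term removes the threshold when $\alpha<\nu\mu$ and $\nu k\ge h^2/6$. If $(Y^3,\phi_j)$ is replaced by $Y_j^3(1,\phi_j)$, the proof of Lemma 4.3 needs only $\beta\ge0$, and (4.1) can be dropped. The proof of Lemma 4.4 then gives, for every $r\ge0$,
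$$\Theta(Y^n)\le\big(1+k(\nu\mu-\alpha)\big)^{-n}\Theta(Y^0).$$

**Remark 6.2.** The results are asymptotic in $h$, and we have not computed $h_0$ or $C_*$. For the semi-discrete scheme we have located the onset of spurious steady states, but we have not proved that all trajectories converge for gains up to $(1-o(1))R$. For $\alpha\ge\nu\mu$, Theorem 4.1 asserts boundedness only.

## Appendix.

*Proof of Lemma 3.3.* The profiles with heights in $[c_-,c_+]$ form a closed set, so $\Phi$ extends continuously to all nodal vectors. Let $I_j(c)$ be the interval in (3.4), and let $\Pi$ denote projection onto an interval. With $U_0=0$ and $U_J=c/h$, consider the continuous map
$$U_j\mapsto\Pi_{I_j(c)}\big(U_j-F_j(U)\big)\quad(1\le j<J),\qquad c\mapsto\Pi_{[c_-,c_+]}\big(c-\Phi(U)\big)$$
of $[0,4/h]^{J-1}\times[c_-,c_+]$ into itself. By Brouwer's theorem it has a fixed point.

At this point (3.4) holds, so $0\le hU_j\le1$ for $j<J$. Moreover, $F_j(U)>0$ is possible only at the lower end of $I_j(c)$, and $F_j(U)<0$ only at the upper end. We exclude both.

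For $j\le J-2$, use (M) to compare $U$ with the bound that is active in (3.4). The bounds $0$ and $\vartheta/s_i-2$ give $F_j(U)\le0$, by Lemma 3.2(ii) with $\tau=c/100$. The two upper bounds give $F_j(U)\ge0$, by $c/h\ge\sqrt a$ and Lemma 3.2(i). At node $0$ the comparisons are valid because $s_0\ge1$.

For $j=J-1$, put $b=hU_{J-1}$. At the lower end, $b\le c/70$. Using (3.2) and $c\le4$, we get
$$h^2F_{J-1}(U)\le2b+b-c+\frac{c^3+9bc^2}{20}\le10.2\,b-0.2\,c<0 .$$

At the upper end, either $b=c\le1$, and (M) applies as before, or $0.9\le b\le1$. In the latter case $U_{J-2}\le U_{J-1}$. The inequalities $c^2\ge4c-4$ and $c^3\ge12c-16$ then give
$$h^2F_{J-1}(U)\ge\frac{b^3}5+b-c+p(b,c)-Ch^2\ge0.03-Ch^2>0 .$$

Thus $U$ is a profile. The fixed point equation for $c$ gives the three stated alternatives. ∎
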